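\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Pairs}{\mathit{Pairs}_{\Ss}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\stage}{\mathit{stage}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\MIS}{\mathrm{MIS}}
\newcommand{\smax}{\sigma_{\max}}

\title{How Far from Compact?\\
Tight Bounds on Rejected Arguments under Stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation framework (AF) is compact if it has no rejected arguments,
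that is, no arguments outside all extensions. Baumann, Dvo\v{r}\'ak,
Linsbichler, Strass and Woltran showed that a set of stable extensions has a
compact realization if it is \emph{independent}. Their converse rested on the
explicit-conflict conjecture, which has since been refuted. We extend their
theorem to all non-trivial sets of stable extensions by measuring the defect
from independence. For stable semantics and $n$ accepted arguments we obtain
the following. (1)~The defect exceeds the least number of rejected arguments by
at most $n$. This error is optimal up to $O(\log n)$, even for compact AFs.
(2)~For every $n\ge 6$, the number of rejected arguments needed in the worst
case is exactly $\max\{\smax(n-3),2^{\lfloor n/2\rfloor-1}\}$, where $\smax$ is
the Moon--Moser function. For $1\le n\le5$ it is zero. (3)~For $k$ extensions
and unrestricted $n$, the worst case is $\Theta(2^k/\sqrt k)$. We also show
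that the worst case is $\Theta(3^{n/3})$ under preferred semantics, and
determine it within a factor $O(n)$ under semi-stable and stage semantics.
\end{abstract}

\section{Introduction}

The abstract argumentation frameworks (AFs) of \citet{dung} describe a debate
by a directed graph, to which a semantics assigns a set of extensions.
\citet{ddlw} characterized the sets of extensions that arise in this way for
several semantics. Their constructions use \emph{rejected} arguments, which
belong to no extension and serve only to exclude unwanted outcomes.

\citet{compact} asked when such arguments can be avoided, and called an AF
without them \emph{compact}. Their main realizability theorem states that
every \emph{independent} set of stable extensions has a compact realization.
This covers, in particular, sets of up to three extensions. They proved the
converse under their explicit-conflict conjecture. That conjecture was
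disproved by \citet{lsw}; see also \citet{hidden}, where it is shown that
implicit conflicts can be made explicit under stable semantics by adding
rejected arguments.

These results leave open how much independence misses, and how many rejected
arguments are needed when no compact realization exists. Consider
\[
 \Ss_0=\{\{a,b,c\},\{a,b',c'\},\{a',b,c'\},\{a',b',c\}\},
\]
which \citet{compact} show not to be compactly realizable. We will see that
$\Ss_0$ needs exactly four rejected arguments under stable semantics, and that
no set of stable extensions over six arguments needs more. In general, the
stable construction of \citet{ddlw} spends one argument on each unwanted
maximal conflict-free set. This gives an upper bound of $\smax(n)$, the largest
number of maximal independent sets in a graph on $n$ vertices. We know of no
earlier work that determines the true worst case.

Our contributions are as follows.
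\begin{itemize}
\item We generalize independence to $r$-independence, which guarantees a stable
realization with $r$ rejected arguments. The case $r=0$ is the theorem of
\citet{compact}. In place of their conditional converse we prove an
unconditional one, with an additive error of at most the number $n$ of accepted
arguments (Theorem~\ref{thm:graded}).
\item For stable semantics we determine the worst-case number of rejected
arguments exactly for every $n\ge1$ (Theorem~\ref{thm:exact}). In terms of the
number of extensions we determine it up to a constant factor
(Theorem~\ref{thm:k}).
\item In terms of $n$, we determine the worst case within a factor $3$ for
preferred semantics, and within a factor $O(n)$ for semi-stable and stage
semantics (Theorem~\ref{thm:other}).
\item We show that the error in our converse can be $n-O(\log n)$ for compact
AFs (Theorem~\ref{thm:ec}). Thus the explicit-conflict conjecture fails by
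asymptotically the largest possible margin.
\end{itemize}

\section{Preliminaries}

An \emph{AF} is a pair $F=(A_F,R_F)$, with $A_F$ a finite set of arguments and
$R_F\subseteq A_F\times A_F$ the attack relation. A set attacks an argument if
one of its members does. The \emph{range} of a set consists of its members and
the arguments it attacks. A set is \emph{conflict-free} if it attacks none of
its members, and \emph{admissible} if in addition it attacks every attacker of
its members. The \emph{stable} extensions, $\stb(F)$, are the conflict-free
sets with range $A_F$. The \emph{preferred} extensions, $\pref(F)$, are the
$\subseteq$-maximal admissible sets. The \emph{stage} and \emph{semi-stable}
extensions, $\stage(F)$ and $\sem(F)$, are the sets of $\subseteq$-maximal
range among the conflict-free and the admissible sets, respectively. We have
$\sem(F)\subseteq\pref(F)$, and $\stage(F)=\stb(F)$ whenever
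$\stb(F)\neq\emptyset$.

An \emph{extension-set} $\Ss$ is a finite set of finite sets of arguments. We
write $A=\bigcup\Ss$ for its set of arguments and \emph{assume throughout that
$A\ne\emptyset$}. Let $\Pairs$ be the set of all $(a,b)$ such that
$\{a,b\}\subseteq E$ for some $E\in\Ss$.

\begin{definition}
An AF $F$ \emph{realizes} $\Ss$ under $\sigma$ if $\sigma(F)=\Ss$. The
arguments in $A$ are then \emph{accepted}, those in $A_F\setminus A$ are
\emph{rejected}, and $F$ is \emph{compact} if $A_F=A$. We call $F$
\emph{conflict-explicit} if for all $a,b\in A_F$ with $(a,b)\notin\Pairs$ we
have $(a,b)\in R_F$ or $(b,a)\in R_F$.

Let $\rej_\sigma(\Ss)$ be the least number of rejected arguments in an AF
realizing $\Ss$ under $\sigma$. Let $\rho_\sigma(n)$ be the maximum of
$\rej_\sigma(\Ss)$ over all $\sigma$-realizable $\Ss$ with $|A|=n$.
\end{definition}

Graphs are finite, simple and undirected. We write $N(\cdot)$ and $N[\cdot]$
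for open and closed neighbourhoods, and $\MIS(G)$ for the set of maximal
independent sets of $G$. The \emph{conflict graph} $G_\Ss$ has vertex set $A$,
with $a$ and $b$ adjacent iff $(a,b)\notin\Pairs$. Put $\Ss^+=\MIS(G_\Ss)$ and
$\Ss^-=\Ss^+\setminus\Ss$. An independent set of $G_\Ss$ is conflict-free in
every AF realizing $\Ss$.

We use two known results. First, $\Ss$ is realizable under $\stb$ iff
$\Ss\subseteq\Ss^+$ \citep{ddlw,compact}. Second, by \citet{mm}, the maximum of
$|\MIS(G)|$ over graphs with $n$ vertices is $\smax(n)$, where
$\smax(0)=\smax(1)=1$ and, for $j\ge1$,
\[
 \smax(3j-1)=2\cdot3^{j-1},\qquad \smax(3j)=3^j,\qquad
 \smax(3j+1)=4\cdot3^{j-1}.
\]
Disjoint unions show that $\smax(i)\smax(j)\le\smax(i+j)$. For $n\ge6$ we put
\[
 \mu(n)=\max\{\smax(n-3),\,2^{\lfloor n/2\rfloor-1}\}.
\]
The second term is the larger one exactly for the even $n\le22$. For all other
$n\ge 6$ we have $\mu(n)=\smax(n)/3$.

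\section{Graded Independence}

Call $B\subseteq A$ \emph{$\Ss$-free} if no member of $\Ss$ is a subset of $B$.
If $\stb(F)=\Ss$ and $t\in A_F$, put
\[
 B_t=\{a\in A\mid a\ne t,\ (a,t)\notin R_F\}.
\]
A set $M\subseteq A$ is a subset of $B_t$ iff $t$ lies outside its range. Hence
$B_t$ is $\Ss$-free.

\begin{definition}
Let $\Ss\subseteq\Ss^+$. We call $\Ss$ \emph{$r$-independent} if there are an
antisymmetric relation $X\subseteq(A\times A)\setminus\Pairs$ and $\Ss$-free
sets $B_1,\dots,B_r$ such that
\begin{itemize}
\item[(I1)] for all $E\in\Ss$ and $a\in A\setminus E$ there is $e\in E$ with
$(e,a)\notin X\cup\Pairs$;
\item[(I2)] for each $M\in\Ss^-$, either $M\subseteq B_i$ for some $i$, or there
is $t\in A\setminus M$ with $(e,t)\in X\cup\Pairs$ for all $e\in M$.
\end{itemize}
The \emph{defect} $\dft(\Ss)$ is the least such $r$.
\end{definition}

Since $\Ss\subseteq\Ss^+$, the relation $X=\emptyset$ always satisfies (I1).
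Taking the members of $\Ss^-$ as the $B_i$ shows that the defect is finite.

\citet{compact} call $\Ss$ independent if one can choose
$f(M)\in A\setminus M$ for each $M\in\Ss^-$ so that the relation
$\{(e,f(M))\mid e\in M\in\Ss^-\}\setminus\Pairs$ is antisymmetric and satisfies
(I1). This is the same as $0$-independence. Indeed, such a relation satisfies
(I2) with $r=0$. Conversely, letting $f(M)$ be the argument $t$ of (I2) gives a
subrelation of $X$, which inherits antisymmetry and (I1).

The next proof combines their way of orienting conflicts with the auxiliary
arguments of \citet{ddlw}.

\begin{theorem}\label{thm:graded}
Let $\Ss\subseteq\Ss^+$ have $n$ arguments. Then $\dft(\Ss)$ is the least
number of rejected arguments in a conflict-explicit AF realizing $\Ss$ under
$\stb$. Moreover,
\[
 \dft(\Ss)-n\ \le\ \rej_\stb(\Ss)\ \le\ \dft(\Ss).
\]
\end{theorem}
\begin{proof}
Let $X,B_1,\dots,B_r$ witness $r$-independence. On $A$ take the attacks
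$(A\times A)\setminus(\Pairs\cup X)$. Add arguments $z_1,\dots,z_r$, where
$z_i$ attacks every argument, itself included, and is attacked by all of
$A\setminus B_i$. As $X$ is antisymmetric, the conflict-free sets are the
independent sets of $G_\Ss$. So every stable extension is in $\Ss^+$. By (I2),
no member of $\Ss^-$ is stable. Each $E\in\Ss$ attacks all of $A\setminus E$ by
(I1), and attacks each $z_i$ since $E\not\subseteq B_i$. Thus the AF realizes
$\Ss$, and it is conflict-explicit.

Conversely, let $F$ be a conflict-explicit realization with $r$ rejected
arguments. The relation $X=(A\times A)\setminus(\Pairs\cup R_F)$ is
antisymmetric, and it satisfies (I1) because the members of $\Ss$ are stable.
Each $M\in\Ss^-$ is conflict-free but not stable, so some $t\in A_F$ is outside
its range. If $t\in A$, the second alternative of (I2) holds. Otherwise $M$ is
a subset of one of the $r$ sets $B_t$ with $t$ rejected. This proves the first
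statement and the right inequality.

For the left inequality let $F$ be any realization. Then $X=\emptyset$ and the
sets $B_t$ for all $t\in A_F$ show that $\dft(\Ss)\le|A_F|$.
\end{proof}

\section{Limits of AFs with Few Rejected Arguments}

For lower bounds we use extension-sets that leave no freedom in the attacks
among accepted arguments. Let $A$ be partitioned into at least three
\emph{blocks}, each of size at least two. A \emph{word} is a set with exactly
one argument from each block. A set $\Ss$ of words is \emph{rich} if any two
arguments from different blocks occur together in a member of $\Ss$. In that
case $\Ss^+$ is the set of all words, so $\Ss\subseteq\Ss^+$.

\begin{lemma}\label{lem:words}
Let $\Ss$ be rich, and let $M_1,\dots,M_r$ be words outside $\Ss$ such that
$M_i\cup M_j$ includes a member of $\Ss$ whenever $i\ne j$. Then
$\rej_\stb(\Ss)\ge r$.
\end{lemma}
\begin{proof}
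Let $\stb(F)=\Ss$. By richness there are no attacks between different blocks.
Let $a\neq b$ be in the same block. An extension containing $a$ attacks $b$,
and can do so only through $a$. So $a$ attacks $b$, and the range of every word
includes $A$. As $M_i$ is conflict-free but not stable, $M_i\subseteq B_{t_i}$
for some rejected $t_i$. The $t_i$ are distinct because each $B_{t_i}$ is
$\Ss$-free.
\end{proof}

A \emph{code} is a set of words any two of which differ in at least two blocks.
For a code $C$, let $\Ss_C$ be the set of all words outside $C$. The following
argument adapts the classical lower bound for conjunctive normal forms of the
parity function.

\begin{proposition}\label{prop:code}
For every code $C$, the set $\Ss_C$ is rich, and every AF realizing it under
$\stb$ or $\pref$ has at least $|C|$ rejected arguments. For every $n\ge6$
there is a code of size $\mu(n)$ on $n$ arguments.
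\end{proposition}
\begin{proof}
Two arguments from different blocks lie in two words that differ only in a
third block. At most one of these words is in $C$, so $\Ss_C$ is rich. The
union of distinct $M,M'\in C$ includes a word that differs from $M$ in exactly
one block. That word is in $\Ss_C$, so Lemma~\ref{lem:words} gives the claim
for $\stb$.

Let $\pref(F)=\Ss_C$. A word $M\in C$ is conflict-free and is a subset of no
extension. So it is not admissible: some $t_M$ attacks an argument $a\in M$ and
is not attacked by $M$. If $t_M$ were accepted, it would be in the block of
$a$. An extension containing $a$ must attack $t_M$, and could do so only
through $a$, a contradiction. So $t_M$ is rejected. Suppose that $t_M=t_{M'}$
for some other $M'\in C$. Choose a block, other than that of $a$, in which $M$
and $M'$ differ, and replace the entry of $M$ there by that of $M'$. The
resulting word is in $\Ss_C$, contains $a$, and does not attack $t_M$. This
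contradicts admissibility. So the $t_M$ are distinct.

To construct codes, number the arguments of each block from $0$. For even
$n\ge6$ take $n/2$ blocks of size two and the words of even sum. This code has
size $2^{n/2-1}$. For $n\ge7$ take one block of size three, and split the other
$n-3\ge4$ arguments into blocks of sizes two and three whose sizes have product
$\smax(n-3)$. The words with sum divisible by $3$ form a code of size
$\smax(n-3)$. One of these codes has size $\mu(n)$, since $\mu(6)=4$ and
$\mu(n)=\smax(n-3)$ for odd $n$.
\end{proof}

\begin{example}
The set $\Ss_0$ from the introduction is $\Ss_C$, where $C$ consists of the
four words with an odd number of primed arguments. Hence
$\rej_\stb(\Ss_0)\ge4$. Equality holds since $|\Ss_0^-|=4$.
\end{example}

The sets $\Ss_C$ have many extensions. Next we show that the number of rejected
arguments can also be exponential in the number of extensions. We use the
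qualitatively independent bipartitions of \citet{ks}.

\begin{proposition}\label{prop:klower}
For every $k\ge4$ there is an $\Ss\subseteq\Ss^+$ with $|\Ss|=k$ and
$\rej_\stb(\Ss)\ge\binom{k-1}{\lfloor k/2\rfloor-1}$.
\end{proposition}
\begin{proof}
Let $h=\lfloor k/2\rfloor$. For each $h$-element set
$T\subseteq[k]=\{1,\dots,k\}$ with $1\in T$, take a block $\{p_T,\bar p_T\}$.
Let $E_j=\{p_T\mid j\in T\}\cup\{\bar p_T\mid j\notin T\}$ and
$\Ss=\{E_1,\dots,E_k\}$. Any two indices are separated by some $T$, so
$|\Ss|=k$. For $T\ne T'$ the sets $T\cap T'$, $T\setminus T'$, $T'\setminus T$
and $[k]\setminus(T\cup T')$ are non-empty, so $\Ss$ is rich.

Let $M_T$ arise from $E_1$ by replacing $p_T$ with $\bar p_T$. It has one
barred argument, whereas $E_1$ has none and every other $E_j$ has
$\binom{k-2}{h-1}\ge2$. So $M_T\notin\Ss$. Since $E_1\subseteq M_T\cup M_{T'}$
for $T\ne T'$, Lemma~\ref{lem:words} applies.
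\end{proof}

\section{Capabilities of AFs with Few Rejected Arguments}

We now match the lower bounds for stable semantics and treat the other three
semantics. Afterwards we return to the error term of Theorem~\ref{thm:graded}.

\subsection{The Exact Worst Case}

The upper bound must hold for every conflict graph, so we pass to a graph
parameter. A family of sets \emph{covers} $M$ if $M$ is a subset of one of its
members.

\begin{definition}
For a graph $G$, let $c(G)$ be the least $r$ such that, for every
$\mathcal S\subseteq\MIS(G)$, some family of at most $r$ $\mathcal S$-free
vertex sets covers all members of $\MIS(G)\setminus\mathcal S$. Here
$\mathcal S$ may be empty and need not use all vertices. The graph without
vertices has $c=1$.
\end{definition}

Taking $X=\emptyset$ shows that $\dft(\Ss)\le c(G_\Ss)$. We write $G\sqcup H$
for the disjoint union. The \emph{join} of non-empty graphs $G$ and $H$ arises
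from $G\sqcup H$ by adding all edges between $G$ and $H$.

\begin{lemma}\label{lem:rules}
The parameter $c$ satisfies the following.
\begin{itemize}
\item[(a)] $c(G)\le c(G-v)$ if $v$ is isolated.
\item[(b)] $c(G)\le c(G-v)+c(G-N[v])$ for every vertex $v$.
\item[(c)] $c(G)\le c(G-N[u])+c(G-N[w])$ if $w$ is the only neighbour of $u$.
\item[(d)] $c(G\sqcup H)\le c(G)\cdot|\MIS(H)|$.
\item[(e)] The join of $G$ and $H$ has $c\le\max\{c(G),c(H)\}$.
\item[(f)] $c(G)\le1$ if $G$ has at most three vertices, and $c(G)\le2$ if it
has four.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), the maximal independent sets of $G$ are those of $G-v$ with $v$ added.
So it suffices to add $v$ to each covering set.

For (b)--(d) we first note that if $\{V_1,\dots,V_q\}$ covers all of $\MIS(G)$,
then $c(G)\le\sum_i c(G[V_i])$. Indeed, a member of $\MIS(G)$ inside $V_i$
belongs to $\MIS(G[V_i])$. Apply the definition of $c(G[V_i])$ to
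$\mathcal S_i=\{E\in\mathcal S\mid E\subseteq V_i\}$, and observe that
$\mathcal S_i$-free subsets of $V_i$ are $\mathcal S$-free. Now let $V$ be the
vertex set of $G$. For (b) use $V\setminus\{v\}$ and $V\setminus N(v)$. For (c)
use $V\setminus N(u)$ and $V\setminus N(w)$. For (d) use the sets $V\cup I$
with $I\in\MIS(H)$. In each case remove isolated vertices by (a).

For (e), the maximal independent sets of the join are those of $G$ and those of
$H$. Take covering families $(B_i)$ in $G$ and $(B'_i)$ in $H$, padded with
empty sets to the same length. The sets $B_i\cup B'_i$ are $\mathcal S$-free
and cover what is required.

For (f), a graph with one to three vertices has an isolated vertex or is a
join, so (a) and (e) apply inductively. For four vertices use (b).
\end{proof}

Define $s(n)=1$ for $n\le3$, $s(4)=2$, and $s(n)=\smax(n-3)$ for $n\ge5$:
\[
\begin{array}{c|ccccccccc}
n&\le3&4&5&6&7&8&9&10&11\\\hline
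s(n)&1&2&2&3&4&6&9&12&18
\end{array}
\]
This function is non-decreasing, and $s(n)=3s(n-3)$ for $n=6$ and for $n\ge8$.
Furthermore,
\begin{align}
2s(n-2)&\le s(n) &&(n\ge5,\ n\ne6),\label{n1}\\
\tfrac43s(n-2)+s(n-3)&\le s(n) &&(n\ge8),\label{n2}\\
s(n-1)+s(n-4)&\le s(n) &&(n\ge6).\label{n3}
\end{align}
For $n\le11$ these can be read off the table. For $n\ge12$ each is three times
the inequality for $n-3$.

By a \emph{matching} we mean a non-empty graph in which every vertex has degree
one. The next proof uses vertex branching, as is common in proofs of
Moon--Moser type bounds \citep[e.g.][]{wood}. The difficulty is that matchings
can exceed the bound $s$ and can appear as subproblems.

\begin{proposition}\label{prop:graph}
Let $G$ have $n$ vertices. If $G$ is a matching, then $c(G)\le2^{n/2-1}$.
Otherwise $c(G)\le s(n)$.
\end{proposition}
\begin{proof}
Letters refer to Lemma~\ref{lem:rules}. The claim for matchings follows from
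(d) and $c(K_2)\le 1$. We prove the other claim by induction, the cases $n\le4$
being (f). So let $n\ge5$, and let $G$ not be a matching.

We have $2^{j-1}=s(2j)$ for $j=1,2$. From the table and \eqref{n1} we get
$2^{j-1}\le s(2j+1)$ and $2^{j-1}\le\frac43s(2j)$ for all $j\ge1$. With the
induction hypothesis, every graph $H$ with $h<n$ vertices therefore satisfies
\begin{equation}\label{ih}
\begin{gathered}
c(H)\le\min\{s(h+1),\tfrac43s(h)\},\\
c(H)\le s(h)\quad\text{unless $H$ is a matching and $h\ge6$.}
\end{gathered}
\end{equation}
If $G$ has an isolated vertex, or is a join, then (a) or (e) together with
\eqref{ih} gives $c(G)\le s(n)$. Assume that neither holds.

\smallskip\noindent\emph{Case 1: $G=K_2\sqcup H$.}
Then $H$ is not a matching, and $c(G)\le2c(H)\le2s(n-2)$ by (d). By \eqref{n1}
this suffices unless $n=6$. If $n=6$, then $H$ has four vertices, none
isolated, so it is a join or the path $P_4$. For a join, $c(H)\le 1$ by (e) and
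(f), so $c(G)\le2$. For $P_4$, (d) gives $c(G)\le|\MIS(P_4)|=3$.

\smallskip\noindent\emph{Case 2: some vertex $u$ has a single neighbour $w$,
and $w$ has degree at least two.}
By (c), $c(G)\le c(H_1)+c(H_2)$, where $H_1$ has $n-2$ vertices and $H_2$ at
most $n-3$. For $n\le7$, \eqref{ih} bounds this by $s(n-2)+s(n-3)=s(n)$. For
even $n\ge8$ it gives $\frac43s(n-2)+s(n-3)$. For odd $n\ge9$ it gives
$s(n-2)+\frac43s(n-3)$, which is at most $\frac43s(n-2)+s(n-3)$. Now use
\eqref{n2}.

\smallskip
In the remaining cases all degrees are at least two.

\smallskip\noindent\emph{Case 3: $n=5$.}
The complement of $G$ is connected, as $G$ is not a join, and has maximum
degree at most two. So it is a $5$-cycle $Z$, possibly with one edge removed,
and $\MIS(G)$ is its set of edges. Given $\mathcal S$, call the edges in
$\MIS(G)\setminus\mathcal S$ bad. If five edges are bad, the whole vertex set
is $\mathcal S$-free. Otherwise the bad edges form at most two runs of
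consecutive edges along $Z$. A run of four edges must be the only run, and we
split it in two. Now we have at most two runs of at most three edges each. The
vertex set of such a run spans no further edge of $Z$, so it is
$\mathcal S$-free. Thus $c(G)\le2$.

\smallskip\noindent\emph{Case 4: $n\ge6$ and all degrees equal two.}
Suppose that $G=C_l\sqcup H$ with $l<n$. We have $c(C_l)\le\smax(l-3)$, by (e)
and (f) for $l\le4$ and by induction for $l\ge5$. So (d) gives
$c(G)\le\smax(l-3)\smax(n-l)\le s(n)$.

Otherwise $G=C_n$. By (b), and then (c) for the path $P_{n-1}$,
\[
 c(G)\le c(P_{n-1})+c(P_{n-3})\le 2c(P_{n-3})+c(P_{n-4})\le3s(n-3).
\]
This equals $s(n)$ unless $n=7$. The maximal independent sets of $C_7$ are the
sets $\{i,i+2,i+4\}$ modulo $7$. They are covered by the four sets
$\{i,i+2,i+4,i+6\}$ with $i\in\{0,1,4,5\}$. Each of these induces one edge and
two isolated vertices, a graph with $c\le1$. By the observation in the proof of
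Lemma~\ref{lem:rules}, $c(C_7)\le4=s(7)$.

\smallskip\noindent\emph{Case 5: $n\ge6$ and some degree is at least three.}
No graph $G-v$ is a matching. Otherwise $v$ would be adjacent to all other
vertices, and $G$ would be a join. Hence $c(G-v)\le s(n-1)$ for all $v$. By (b)
and \eqref{n3} it suffices to find a vertex $v$ with $c(G-N[v])\le s(n-4)$.

Take $v$ of maximum degree. By \eqref{ih} it works unless it has degree three
and $H=G-N[v]$ is a matching with at least six vertices. In that event every
vertex of $H$ has a neighbour in $N(v)$, while each of the three vertices of
$N(v)$ has at most two neighbours besides $v$. So $H$ has exactly six vertices,
$N(v)$ is independent, and the vertices of $N(v)$ have pairwise disjoint pairs
of neighbours in $H$. Take distinct $w,w'\in N(v)$. The graph $G-N[w]$ has
$n-4$ vertices, and $w'$ has degree two in it. So it is not a matching, and $w$
works.
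\end{proof}

\begin{theorem}\label{thm:exact}
We have $\rho_\stb(n)=0$ for $1\le n\le5$, and
\[
 \rho_\stb(n)=\max\{\smax(n-3),\,2^{\lfloor n/2\rfloor-1}\}
 \qquad\text{for all } n\ge6 .
\]
The same values are the maximum of $\dft(\Ss)$ over all $\Ss\subseteq\Ss^+$
with $n$ arguments.
\end{theorem}
\begin{proof}
Let $\Ss\subseteq\Ss^+$ have $n\ge6$ arguments. Theorem~\ref{thm:graded} and
Proposition~\ref{prop:graph} give
$\rej_\stb(\Ss)\le\dft(\Ss)\le c(G_\Ss)\le\mu(n)$. By
Proposition~\ref{prop:code}, equality holds throughout for some $\Ss$.

It remains to show that $\Ss^-\ne\emptyset$ forces $n\ge6$. A set $M\in\Ss^-$
is a subset of no extension. Let $L\subseteq M$ be minimal with this property.
As $L$ is independent in $G_\Ss$, we have $|L|\ge3$. For $a\in L$, take an
extension that includes $L\setminus\{a\}$. It omits $a$ and is a maximal
independent set, so it contains a neighbour $a'$ of $a$. Then $a'\notin L$, and
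$a$ is the only neighbour of $a'$ in $L$. So the arguments $a'$ are distinct
and $n\ge2|L|\ge6$.
\end{proof}

\begin{example}
For $n=6,\dots,13$ the values of $\rho_\stb(n)$ are $4,4,8,9,16,18,32,36$. From
$n=23$ on, $\rho_\stb(n)$ is exactly $\smax(n)/3$.
\end{example}

\subsection{Few Extensions}

Three stable extensions never need a rejected argument \citep{compact}. We now
consider any number $k$ of extensions. The problem is related to that of short
normal forms for Boolean functions with few zeros \citep{zk,mtz}. From there we
take the idea of handling a few coordinates directly and expressing the rest
through them. Step~1 below is a bound of the kind proved by \citet{kleitman}
for union-free families, and we derive it by the method of \citet{lubell}.

\begin{theorem}\label{thm:k}
Over all $\Ss\subseteq\Ss^+$ with $|\Ss|=k$, the maxima of $\rej_\stb(\Ss)$ and
of $\dft(\Ss)$ are both $\Theta(2^k/\sqrt k)$ as $k\to\infty$.
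\end{theorem}
\begin{proof}
By Proposition~\ref{prop:klower} and Theorem~\ref{thm:graded}, it suffices to
cover $\Ss^-$ by $O(2^k/\sqrt k)$ $\Ss$-free sets. Let $\Ss=\{E_1,\dots,E_k\}$.
The \emph{type} of $a\in A$ is $\tau(a)=\{j\mid a\in E_j\}$. Two arguments are
adjacent in $G_\Ss$ iff their types are disjoint. Call a type $T$
\emph{essential} if, for some $j_T\in T$, it is $\subseteq$-minimal among the
types containing $j_T$. Let $A'$ contain one argument of each essential type.

\smallskip\noindent\emph{Step 1: $|A'|=O(2^k/\sqrt k)$.}
Let $q=\lceil k/4\rceil$ and order $[k]$ uniformly at random. For an essential
$T$ with $|T|\ge q$, consider the event that $T$ is an initial segment and
$j_T$ is among the first $q$ elements. Its probability is
\[
 \frac{q}{|T|}\binom{k}{|T|}^{-1}\ge\frac14\binom{k}{\lfloor k/2\rfloor}^{-1}.
\]
These events are disjoint: if those of $T'\subsetneq T$ both occurred, then
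$j_T\in T'$, contrary to minimality. By Hoeffding's inequality, at most
$2^ke^{-k/8}$ subsets of $[k]$ have fewer than $q$ elements. Hence
$|A'|\le4\binom{k}{\lfloor k/2\rfloor}+2^ke^{-k/8}$.

\smallskip\noindent\emph{Step 2: if $M\in\Ss^+$ and $M\cap A'=E_j\cap A'$, then
$M=E_j$.}
For $b\in E_j$ there is $a\in A'$ with $j\in\tau(a)\subseteq\tau(b)$. Then
$a\in M$ and $N(b)\subseteq N(a)$. So $b$ has no neighbour in $M$, and
$b\in M$. Thus $E_j\subseteq M$, and equality follows from $E_j\in\Ss^+$.

\smallskip\noindent\emph{Step 3: the cover.}
A \emph{pattern} is a pair $(P,Q)$ of disjoint subsets of $A$. A set
\emph{matches} it if it includes $P$ and is disjoint from $Q$. A maximal
independent set matches $(P,Q)$ iff it is a subset of
$A\setminus(Q\cup N(P))$. Call a pattern \emph{forbidden} if no $E_j$ matches
it; then $A\setminus(Q\cup N(P))$ is $\Ss$-free. So it suffices to list few
forbidden patterns such that every $M\in\Ss^-$ matches one of them.

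Let $D\subseteq A'$ be maximal such that no four distinct members have types
with empty symmetric difference. Distinct pairs in $D$ then have distinct
symmetric differences of types. So $\binom{|D|}2\le2^k$ and $|D|=O(2^{k/2})$.
Write $D=\{d_1,\dots,d_h\}$. We list two kinds of patterns.
\begin{itemize}
\item For $j\le k$ and $i\le h$, take the pattern that agrees with $E_j$ on
$d_1,\dots,d_{i-1}$ and disagrees with it on $d_i$, provided it is forbidden.
\item For $a\in A'\setminus D$, maximality gives distinct $d,d',d''\in D$ such
that each $E_j$ contains an even number of $a,d,d',d''$. Take the eight
patterns $(P,Q)$ with $P\cup Q=\{a,d,d',d''\}$ and $|P|$ odd.
\end{itemize}
These are at most $k|D|+8|A'|=O(2^k/\sqrt k)$ forbidden patterns. Suppose that
$M\in\Ss^+$ matches none. Choose $E_j$ agreeing with $M$ on a longest initial
segment of $d_1,\dots,d_h$. By the first kind of pattern, this segment is all
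of $D$. By the second kind, $M$ and $E_j$ agree on $A'$. Step~2 gives
$M=E_j\in\Ss$.
\end{proof}

\subsection{Other Semantics}

The construction below is a variant of those of \citet{ddlw}. The passage from
preferred to semi-stable semantics is the translation of \citet{dw}. The last
lower bound is a counting argument in the style of Shannon.

\begin{theorem}\label{thm:other}
For $n\ge6$ we have $\mu(n)\le\rho_\pref(n)\le\smax(n)\le3\mu(n)$. Moreover
$\rho_\stage(n)\le\mu(n)$ and $\rho_\sem(n)\le\smax(n)+n$, and both
$\rho_\stage(n)$ and $\rho_\sem(n)$ are at least $(\mu(n)-n^2-1)/(2n)$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Stage extensions are maximal conflict-free sets, so a
stage-realizable $\Ss$ satisfies $\Ss\subseteq\Ss^+$. Any stable realization of
$\Ss$ is also a stage realization, and Theorem~\ref{thm:exact} applies.

Now suppose that each $M\in\Ss^+$ includes at most one member of $\Ss$. This
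holds if $\Ss$ is realizable under $\pref$ or $\sem$, since a conflict-free
union of admissible sets is admissible. It also holds if $\Ss\subseteq\Ss^+$.
Let $E_M$ be that member, or $\emptyset$ if there is none. Turn each edge of
$G_\Ss$ into a mutual attack. For each $M\in\Ss^+$ add a self-attacking $z_M$
that is attacked by $A\setminus M$ and attacks $M\setminus E_M$.

If $z_M$ attacks a member of $E\in\Ss$, then $E\ne E_M$. So $E\not\subseteq M$
and $E$ attacks $z_M$. Hence $E$ is admissible. Conversely, an admissible set
lies in some $M\in\Ss^+$. It does not attack $z_M$, so it lies in $E_M$. As
$\Ss$ is a non-empty antichain, the preferred extensions are exactly the
members of $\Ss$. We have used at most $\smax(n)$ rejected arguments.

Next add, for each $a\in A$, a self-attacking argument whose only other
attacker is $a$. The admissible sets are unchanged, and inclusion of their
ranges is now equivalent to inclusion of the sets. So the new AF realizes $\Ss$
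under $\sem$.

\emph{Lower bounds.} By the above, each $\Ss_C$ is realizable under all three
semantics. Proposition~\ref{prop:code} gives $\rho_\pref(n)\ge\mu(n)$.

Let $\sigma\in\{\stage,\sem\}$ and $r=\rho_\sigma(n)$. The subsets of a code of
size $\mu(n)$ yield $2^{\mu(n)}$ distinct $\sigma$-realizable extension-sets
with the same argument set $A$. Let $F$ realize one of them. The range of every
conflict-free (respectively admissible) set lies in the range of an extension,
and all extensions are subsets of $A$. So $\sigma(F)$ consists of the sets of
maximal range among the conflict-free (respectively admissible) subsets of $A$.
It is therefore determined by the attacks with at least one end in $A$. With
$j$ rejected arguments, there are at most $2^{n^2+2nj}$ choices for these
attacks up to renaming. Summing over $j\le r$ gives
$2^{\mu(n)}\le2^{n^2+2nr+1}$.
\end{proof}

\subsection{The Price of Explicit Conflicts}

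The explicit-conflict conjecture would have implied that compactly realizable
sets of stable extensions have defect $0$. By Theorem~\ref{thm:graded}, their
defect is at most $n$. We show that this bound is almost attained. The proof
uses cover-free families \citep{kautz,eff}, obtained by the usual random
construction.

\begin{theorem}\label{thm:ec}
Every stable-compact AF with $n$ arguments has the same stable extensions as
some conflict-explicit AF with at most $2n$ arguments. For all sufficiently
large $n$ there is a stable-compact AF $F$ with $n$ arguments for which
$2n-O(\log n)$ arguments are necessary. Equivalently,
$\dft(\stb(F))\ge n-O(\log n)$.
\end{theorem}
\begin{proof}
The first statement and the equivalence follow from Theorem~\ref{thm:graded}.
Put $\ell=\lceil\log_2n\rceil$, $q=3\lceil64\ln n\rceil$ and $m=n-2q-3\ell$,
with $n$ so large that $m\ge2$. Fix $I\subseteq\{0,1\}^\ell$ with $|I|=m$.
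There are sets $T_\alpha\subseteq[q]$, for $\alpha\in I$, such that
\begin{equation}\label{cff}
 |T_\alpha\setminus(T_\beta\cup T_\gamma\cup T_\eta)|\ge3
 \quad\text{whenever }\alpha\notin\{\beta,\gamma,\eta\},
\end{equation}
where $\beta,\gamma,\eta\in I$ need not be distinct. To see this, choose
independent uniform subsets of a set of $q/3$ points. A given difference is
empty with probability at most $(15/16)^{q/3}\le n^{-4}$, and there are fewer
than $n^4$ quadruples. So for some choice no difference is empty. Now replace
each point by three copies.

\smallskip\noindent\emph{The framework.}
The $n$ arguments of $F$ are $y_p,\bar y_p$ for $p\in[q]$, $x_\alpha$ for
$\alpha\in I$, and $z_{i,0},z_{i,1},u_i$ for $i\in[\ell]$. Let
$U=\{u_1,\dots,u_\ell\}$. The attacks are these:
\begin{itemize}
\item $y_p$ and $\bar y_p$ attack each other;
\item $\bar y_p$ attacks $x_\alpha$ if $p\in T_\alpha$;
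\item $x_\alpha$ attacks $z_{i,1-\alpha_i}$ for each $i$;
\item $z_{i,0}$ and $z_{i,1}$ attack $u_i$;
\item each $u_i$ attacks all arguments outside $U$.
\end{itemize}
For $W\subseteq[q]$ and $\alpha\in I$ put
\[
 Y(W)=\{y_p\mid p\in W\}\cup\{\bar y_p\mid p\notin W\},\qquad
 E(W,\alpha)=Y(W)\cup\{x_\alpha\}\cup\{z_{i,\alpha_i}\mid i\in[\ell]\}.
\]
A set is stable iff it consists of exactly the arguments it does not attack. So
the only stable extension meeting $U$ is $U$. Any other stable extension
includes some $Y(W)$, contains $x_\alpha$ iff $T_\alpha\subseteq W$, and
contains the $z$-arguments not attacked by these $x_\alpha$. It must attack
every $u_i$, which happens iff it contains at most one $x_\alpha$. Therefore
$\Ss=\stb(F)$ consists of
\begin{itemize}
\item the set $U$;
\item $Y(W)$ together with all $z$-arguments, if $W$ includes no $T_\alpha$;
\item $E(W,\alpha)$, if $\alpha$ is the only index with $T_\alpha\subseteq W$.
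\end{itemize}
By \eqref{cff}, the second item applies when $|W|\le1$ and the third when
$W=T_\alpha$. So $F$ is compact. No extension contains two of the $x_\alpha$.

\smallskip\noindent\emph{Sets that must be excluded.}
For $\alpha\ne\beta$ let $M_{\alpha\beta}=E(T_\alpha\cup T_\beta,\beta)$, which
is not in $\Ss$. Let $p\in T_\alpha\setminus T_\beta$. By \eqref{cff}, $\beta$
is the only index whose set lies in $(T_\alpha\cup T_\beta)\setminus\{p\}$. So
replacing $y_p$ by $\bar y_p$ turns $M_{\alpha\beta}$ into a member of $\Ss$.
There are at least three such $p$, so any two members of $M_{\alpha\beta}$ lie
in a common extension. Thus $M_{\alpha\beta}$ is conflict-free in every
realization of $\Ss$. It also follows that
\begin{equation}\label{key}
 \text{if $B$ is $\Ss$-free and $M_{\alpha\beta}\subseteq B$, then
 $\bar y_p\notin B$ for all $p\in T_\alpha\setminus T_\beta$.}
\end{equation}

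\smallskip\noindent\emph{Counting arguments.}
Let $F'$ be conflict-explicit with $\stb(F')=\Ss$. There is an attack between
any two of the $x_\alpha$. Choosing one for each pair gives a tournament. Let
$I'$ be the set of those $\alpha$ for which $x_\alpha$ is attacked in this
tournament, so $|I'|\ge m-1$. For $\alpha\in I'$ fix such an attacker
$x_{\alpha^*}$. The set $M_{\alpha\alpha^*}$ is conflict-free but not stable in
$F'$, so some argument $t_\alpha$ of $F'$ lies outside its range. That is,
$M_{\alpha\alpha^*}\subseteq B_{t_\alpha}$, with $B_t$ formed in $F'$.

First, $t_\alpha$ is none of the $x_\gamma$. It is not $x_\alpha$, which is
attacked by $x_{\alpha^*}\in M_{\alpha\alpha^*}$. Suppose that
$t_\alpha=x_\gamma$ with $\gamma\ne\alpha$, and take
$p\in T_\alpha\setminus(T_{\alpha^*}\cup T_\gamma)$. Both $\bar y_p$ and
$x_\gamma$ belong to the extension $E(T_\gamma,\gamma)$. So $\bar y_p$ does not
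attack $x_\gamma$, and $\bar y_p\in B_{t_\alpha}$. This contradicts
\eqref{key}.

Second, the $t_\alpha$ are distinct. Suppose that $t_\alpha=t_\gamma$ with
$\alpha\ne\gamma$. In a tournament we cannot have both $\alpha^*=\gamma$ and
$\gamma^*=\alpha$, so by symmetry assume $\gamma^*\ne\alpha$. By \eqref{cff}
there is
$p\in T_\alpha\setminus(T_{\alpha^*}\cup T_\gamma\cup T_{\gamma^*})$. Then
$\bar y_p\in M_{\gamma\gamma^*}\subseteq B_{t_\alpha}$, again contradicting
\eqref{key}.

Hence $F'$ has at least $m+(m-1)=2n-O(\log n)$ arguments.
\end{proof}

\section{Discussion}

We have extended the independence theorem of \citet{compact} to a bound on the
number of rejected arguments for every non-trivial set of stable extensions.
For a single extension-set with $n$ arguments, the defect overestimates that
number by at most $n$, and sometimes by $n-O(\log n)$. In the worst case over
all such sets there is no loss at all: for $n\ge6$ both quantities have maximum
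$\mu(n)$. So under stable semantics, allowing implicit conflicts can at most
halve the size of a smallest realization. The rejected arguments, in contrast,
may have to outnumber the accepted ones exponentially, and likewise the
extensions.

Several questions remain. Our results do not give a structural description of
the compactly realizable sets themselves, and Theorem~\ref{thm:ec} shows that
these sets can be far from independent. For preferred semantics the exact value
of $\rho_\pref(n)$ is open within a factor of three. For semi-stable and stage
semantics we know the exponential growth rate $3^{1/3}$, but a factor of order
$n$ separates our bounds.

\end{document}
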